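\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Eval}{\mathcal{E}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\What}{\widehat W}
\newcommand{\Khat}{\widehat K}
\DeclareMathOperator{\sign}{sign}

\title{Provable Learning Rate Transfer to Full Finetuning\\ at Width-Independent Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning the learning rate on a low-rank adapter and reusing it for full finetuning (FFT) greatly reduces the memory needed for a sweep, but the practice comes with no guarantee. We show that no choice of rank, multiplier or standard initialization can provide one for ordinary LoRA: there are two regression tasks with identically distributed LoRA loss curves whose optimal FFT learning rates differ by an arbitrarily large factor. We then obtain a guarantee by changing how the adapter is trained. Our \emph{cross adapter} has the rank, memory and per-token cost of rank-$r$ LoRA. It stays within $O(\tau\sqrt{\log r/r})$, in operator norm, of dense AdamW fed the same gradients, where $\tau$ is the width times the sum of the learning rates. This bound needs no assumption on the network, the loss or the pretrained weights, and it has no other dependence on the width or the number of steps. When FFT is itself stable under small perturbations, the loss of the adapter converges to the loss of FFT as $r\to\infty$, uniformly in the width. The optimal learning rate and the other AdamW hyperparameters therefore transfer. Rank $O(\delta^{-2}\log(1/\delta))$ suffices to select them with regret $\delta$, and at width $n$ every one-pass method needs $\Omega(n\delta^{-2})$ bits to do so.
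\end{abstract}

\section{Introduction}

Full finetuning (FFT) with AdamW \cite{kingma,loshchilov} stores a gradient and two moments for every weight, and a learning rate sweep pays for this memory in every run. In pretraining, one avoids such sweeps by tuning a narrower network under the Maximal Update Parametrization ($\mu$P) \cite{tp5}. In finetuning the pretrained network is given, so the cheap proxy has to come from somewhere else. The obvious candidate is Low-Rank Adaptation (LoRA) \cite{lora}, which replaces an $n\times n$ weight by $W^\star+\alpha BA$ and trains only the rank-$r$ factors $B$ and $A$.

Chen, Villar and Hayou \cite{mua} developed this idea. They showed that with a random $B$, a zero $A$ and $\alpha=1$, LoRA has order-one feature updates at the learning rate scale $1/n$, which is also the scale for FFT. They found that the two optimal learning rates agree closely on many models. They point out that matching scales is only a necessary condition for transfer, and they leave sufficient conditions open. This leads to the question we study: \emph{can an adapter whose rank does not grow with the width be guaranteed to find the optimal learning rate of FFT?}

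The difficulty is that Adam is nonlinear in the entries of the gradient. A Gaussian factor mixes those entries before the optimizer sees them, and we show that this can hide the information that determines the FFT learning rate. Selecting rows and columns does not mix entries, so it commutes with Adam. We therefore run the dense optimizer exactly on a few random rows and columns, and we rebuild a low-rank adapter from them. This creates a second difficulty. Once an adapter is used, all later gradients depend on the rows and columns that produced it, so these are no longer a random sample. We resolve this by giving each dyadic interval of training its own sample, which influences the network only after that interval has ended.

Our contributions are the following.
\begin{itemize}
\item We prove that no rule can convert the losses of ordinary LoRA runs into the optimal FFT learning rate on all tasks, even up to a constant factor (Theorem~\ref{thm:nogo}).
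\item We construct a rank-$r$ adapter that emulates any bounded entrywise optimizer with operator-norm error $O(\tau\sqrt{\log r/r})$. This is our main result, and it holds for arbitrary, adaptively generated gradients (Theorem~\ref{thm:main}).
\item We deduce that hyperparameters transfer from this adapter to FFT, with all layers trained together. The hypotheses concern only the FFT run (Theorem~\ref{thm:transfer}). They are met by deep networks, including transformers, under width-independent bounds on weights, signals and Adam's denominator (Proposition~\ref{prop:nets}).
\item We prove that the rank and the memory of the adapter are optimal, up to a logarithm and the word length (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Works}

\paragraph{Learning rate transfer.}
Transfer across width was proposed in \cite{tp5}, proved for linear networks in \cite{hayouproof}, and analyzed in terms of convergence rates in \cite{ghosh}. Scaling rules for LoRA are derived in \cite{impact,mua,liao}. Empirical relations between LoRA and FFT learning rates are reported in \cite{schulman,mua,hidden}. LoRA-Muon \cite{loramuon} is a low-rank proxy for dense Muon whose transfer is established by experiment. None of these works bounds the FFT loss incurred by a learning rate chosen at low rank.

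\paragraph{Low-memory versions of Adam.}
The closest result we know is LoFT \cite{loft}. It calibrates Adam's moments using $O(nr^2)$ memory and provably coincides with AdamW when $r=n$. GaLore \cite{galore}, Grass \cite{grass}, LDAdam \cite{ldadam}, MicroAdam \cite{microadam} and LoRA-Pre \cite{lorapre} compress gradients or moments while keeping dense trainable weights. They define new optimizers, and their analyses concern convergence or the error of the compressed state. To our knowledge, no earlier method with LoRA's memory is known to follow dense AdamW at a rank independent of the width.

\paragraph{Sampling and adaptivity.}
We borrow several tools. Approximating a matrix from sampled rows and columns is the CUR method \cite{dkm}. Chiu and Demanet \cite{chiu} analyze a regularized version with uniform sampling under incoherence. Our Lemma~\ref{lem:cross} is a variant for matrices with bounded entries, proved by the ridge-sampling argument of \cite{bach,cmm}. Integrating an entrywise nonlinear matrix equation on selected rows and columns appears in model reduction \cite{donello}. Holding randomness in reserve until it is needed, and spending it on dyadic differences, are ideas from adversarially robust streaming \cite{bjwy,wz}. Our new step is to combine these ideas in the closed loop of training, where the optimizer is nonlinear and remembers all earlier gradients.

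\section{Setup and Definitions}

The network has $M$ trainable $n\times n$ matrices with pretrained values $W^\star$, and its other parameters are frozen. Formulas written for one matrix apply to each of them. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_\infty$ for the largest absolute entry. For a tuple of matrices we take the maximum. Note that $\|K\|\le\|K\|_F\le n|K|_\infty$.

\subsection{Optimizers and Training Budget}

\begin{definition}[Entrywise optimizer]
Given gradients $g_1,\dots,g_T$, an entrywise optimizer starts from $W_0=W^\star$ and sets
\begin{equation}\label{eq:opt}
W_t=(1-\lambda\eta_t)W_{t-1}-\eta_tu_t,\qquad (u_t)_{ij}=\psi_t\big((g_1)_{ij},\dots,(g_t)_{ij}\big).
\end{equation}
The learning rates $\eta_t>0$ and the weight decay $\lambda\ge0$ are deterministic, with $\lambda\eta_t<1$. We assume that $\psi_t(0,\dots,0)=0$ and that $\psi_t$ can be computed with $O(1)$ numbers of state. The optimizer is \emph{$c$-bounded} if $|\psi_t|\le c$.
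\end{definition}

AdamW is the case $u_t=m_t/(\sqrt{v_t}+\epsilon)$, with $\epsilon\ge0$, the convention $0/0=0$, and
\[
m_t=\sum_{j\le t}a_{t,j}g_j,\quad v_t=\sum_{j\le t}b_{t,j}g_j^2,\quad
a_{t,j}=\frac{(1-\beta_1)\beta_1^{t-j}}{1-\beta_1^t},\quad b_{t,j}=\frac{(1-\beta_2)\beta_2^{t-j}}{1-\beta_2^t}.
\]
We assume $\beta_1^2<\beta_2<1$ or $\beta_1=\beta_2=0$. By Cauchy--Schwarz, AdamW is $c$-bounded with the finite constant $c=\sup_t(\sum_ja_{t,j}^2/b_{t,j})^{1/2}$. SignSGD, the optimizer analyzed in \cite{mua}, is the case $\beta_1=\beta_2=\epsilon=0$, and it has $c=1$.

\begin{definition}[Budget, clock and path]
Let $p_t=\prod_{j\le t}(1-\lambda\eta_j)$. The \emph{budget} and the \emph{clock} are
\[
\tau=n\sum_{t\le T}\frac{\eta_t}{p_t},\qquad s_t=\frac n\tau\sum_{j\le t}\frac{\eta_j}{p_j}\in[0,1].
\]
The \emph{path} is the continuous function $D:[0,1]\to\R^{n\times n}$ with $D(0)=0$ and slope $-(\tau/n)u_t$ on $(s_{t-1},s_t)$. Thus \eqref{eq:opt} reads $W_t=p_t(W^\star+D(s_t))$.
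\end{definition}

Without weight decay, $p_t=1$ and $\tau=n\sum_t\eta_t$. In the regime of \cite{mua}, where $T$ is fixed and $\eta_t=\Theta(1/n)$, the budget is $\Theta(1)$.

\subsection{Transfer and Stability}

A \emph{task} consists of differentiable minibatch losses $\Loss_1,\dots,\Loss_T$ and an evaluation loss $\Eval$. FFT is \eqref{eq:opt} with $g_t=\nabla\Loss_t(W_{t-1})$. FFT and its proxy use the same minibatches in the same order. Let $\Hyp$ be a finite set of hyperparameter settings, such as a learning rate grid. The \emph{regret} of $h\in\Hyp$ is the excess of its final FFT loss $\Eval(W_T)$ over the best final FFT loss in $\Hyp$.

A proxy can be expected to predict FFT only when FFT tolerates small perturbations. The next definition makes this precise in the $\mu$P normalization, where gradient entries have order $1/n$.

\begin{definition}[Stable FFT run]\label{def:stable}
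Let $\omega:[0,\infty)\to[0,\infty]$ and $\nu:(0,\infty)\to[0,1]$ be nondecreasing. An FFT run $W_0,\dots,W_T$ of AdamW is \emph{$(\omega,\nu)$-stable} if the following hold for every step $t$.
\begin{enumerate}[label=(S\arabic*)]
\item For all weights $W$,
\[
\|\nabla\Loss_t(W)-\nabla\Loss_t(W_{t-1})\|_F\le\omega(\|W-W_{t-1}\|),\qquad |\Eval(W)-\Eval(W_T)|\le\omega(\|W-W_T\|).
\]
\item For all $\kappa>0$, at most a fraction $\nu(\kappa)$ of the entries of each matrix have $\sqrt{v_t}+\epsilon<\kappa/n$.
\end{enumerate}
\end{definition}

\section{Transfer to Full Finetuning}

We begin with the obstruction for ordinary LoRA. We then define the cross adapter, state its guarantees and show that they are sharp. All proofs are in Appendix~\ref{app}.

\subsection{Ordinary LoRA}

An \emph{ordinary LoRA run} trains the factors of $W^\star+\alpha BA$ on their gradients with an entrywise optimizer. One factor starts at zero, and the other has i.i.d.\ centered Gaussian entries. These are the schemes Init[A] and Init[B] of \cite{impact,mua}, named after the random factor. The rank, the multiplier, the variance and the optimizer settings of each factor are arbitrary.

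\begin{theorem}[No conversion rule for LoRA]\label{thm:nogo}
Let $T\ge1$, let $k$ be a power of two, and let $n$ be a multiple of $Tk$. There are two $T$-step least-squares tasks on one $n\times n$ matrix with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every ordinary LoRA run, the joint law of all training and evaluation losses along the run is the same on both tasks.
\item For FFT with Adam ($\epsilon=\lambda=0$) and any fixed schedule shape, the optimal learning rates of the two tasks differ by a factor of exactly $\sqrt k$. Both are $\Theta(1/n)$ for fixed $T$ and $k$.
\item Suppose a rule chooses the FFT learning rate from the losses of any number of independently initialized LoRA runs. On one of the tasks, it obtains in expectation at most a fraction $\frac12+k^{-1/2}$ of the loss decrease of tuned FFT.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:nogo}.}
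The two tasks differ by a rotation. A Gaussian factor cannot detect it, whereas Adam is known to be sensitive to rotations \cite{xie}. The tasks are worst-case constructions in which the random factor receives no gradient, so the theorem does not contradict the experiments of \cite{mua}. It shows that no condition on the LoRA configuration alone can be sufficient for transfer, even with $r\ge n$.

\subsection{The Cross Adapter}

Fix a rank $r\ge2$ and a failure probability $\zeta\in(0,1)$. Set
\[
\Lambda=\log\frac{9Mr^2}{\zeta},\qquad k_\ell=\Big\lfloor\frac{r}{2^{\ell+1}(\ell+1)^2}\Big\rfloor,\qquad L=\max\{\ell\ge0:k_\ell\ge1\}.
\]
Then $\sum_{\ell\le L}2^\ell k_\ell\le\frac r2\sum_{j\ge1}j^{-2}\le r$.

\begin{definition}[Cross estimate]\label{def:cross}
A \emph{cross of size $k$} consists of $k$ row indices $I$, $k$ column indices $J$ and $k$ matrix positions, all independent and uniform. For $K\in\R^{n\times n}$, let $a$ be the largest absolute value of $K$ at the $k$ positions. Let $\bar K$ be $K$ with its entries clipped to $[-a,a]$. With $C=\bar K_{:,J}$, $R=\bar K_{I,:}$ and $U=\bar K_{I,J}$, the \emph{cross estimate} of $K$ is
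\[
\Khat=C\,\big(U^\top U+160\,\Lambda k a^2\,\mathrm{Id}\big)^{-1}U^\top R,
\]
and $\Khat=0$ if $a=0$. It has rank at most $k$ and depends only on the entries of $K$ on the cross.
\end{definition}

\begin{definition}[Cross adapter]\label{def:adapter}
Before training, draw an independent cross of size $k_\ell$ for each trainable matrix and each dyadic interval $P=(j2^{-\ell},(j+1)2^{-\ell}]\subseteq(0,1]$ with $\ell\le L$. Give each cross an accumulator equal to zero, and set $\What_0=W^\star$. Step $t$ proceeds as follows.
\begin{enumerate}
\item Backpropagate through the network with weights $\What_{t-1}$. On the crosses of all unfinished intervals, compute the entries of the weight gradient $g_t$ and run the optimizer to obtain the entries of $u_t$.
\item Add $-(\tau/n)\,|P\cap(s_{t-1},s_t]|\,u_t$ to the accumulator of each unfinished interval $P$.
\item Each interval $P=(s,s']$ with $s_{t-1}<s'\le s_t$ is now finished. Its accumulator holds the entries of $K_P=D(s')-D(s)$ on its cross. Replace the accumulator by the two factors of $\Khat_P$.
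\item The binary expansion of $\bar s_t=2^{-L}\lfloor2^Ls_t\rfloor$ splits $(0,\bar s_t]$ into finished intervals, at most one of each length. Let $X_t$ be the sum of their estimates $\Khat_P$, and set $\What_t=p_t(W^\star+X_t)$.
\end{enumerate}
\end{definition}

The matrix $X_t$ is a product $B_tA_t$ of inner dimension at most $r$. The crosses contain at most $r$ rows, $r$ columns and $r$ further entries in total. Up to those $r$ entries, the accumulators and the optimizer state therefore take no more space than rank-$r$ LoRA. The gradient on a row or column costs $O(n)$ per token, so the adapter costs $O(nr)$ per token. For $r\le n$, all the estimates $\Khat_P$ together cost $O(nr^2)$ over the whole run.

Let $W_t^\sharp$ be the dense iterate \eqref{eq:opt} driven by the full gradients $g_1,\dots,g_t$ of the adapter's run, and let $D$ be its path. These are used only in the analysis. For $\gamma\in\{\frac12,1\}$ define
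\[
H_\gamma=n\sup_{0\le s<s'\le1}\frac{|D(s')-D(s)|_\infty}{(s'-s)^\gamma}.
\]

\begin{theorem}[Emulation of the dense optimizer]\label{thm:main}
Consider any entrywise optimizer and any $n$ and $T$. Let each $g_t$ be an arbitrary measurable function of $\What_0,\dots,\What_{t-1}$ and of randomness independent of the crosses. With probability at least $1-\zeta$,
\[
\max_{t\le T}\|\What_t-W_t^\sharp\|\le1000\sqrt{\frac\Lambda r}\;\min\big\{H_1,\ H_{1/2}(\log_2r)^2\big\}.
\]
In particular, for a $c$-bounded optimizer,
\begin{equation}\label{eq:delta}
\max_{t\le T}\|\What_t-W_t^\sharp\|\le\delta_r:=1000\,c\,\tau\sqrt{\Lambda/r}.
\end{equation}
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:main}.} We draw three consequences.

\emph{The adapter run is a perturbed dense run.}
The sequence $W_t^\sharp$ is exact dense AdamW, except that each gradient is evaluated at a point within $\delta_r$ of the current iterate. This holds for every architecture and batch size, including nonsmooth networks and $\epsilon=0$.

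\emph{Width does not enter.}
The operator norm controls the root-mean-square change in a layer's output. So each layer of the adapter acts like its dense counterpart on all inputs at once, in both the forward and the backward pass. The rank needed for a given accuracy does not depend on $n$.

\emph{Long noisy runs are covered.}
Take a constant learning rate $\eta$ and $\lambda=0$. Suppose that each weight moves by $O(\eta\sqrt j)$ in any $j$ consecutive steps, as a random walk does up to logarithms. Then $H_{1/2}=O(n\eta\sqrt T)$, which is far smaller than $\tau=n\eta T$. The algorithm achieves the better of the two bounds without being told which applies.

\subsection{Hyperparameter Transfer}

We now compare the adapter with true FFT, whose gradients are taken at its own iterates.

\begin{theorem}[Transfer]\label{thm:transfer}
Let $\Hyp$ be a finite set of AdamW settings, each with constant at most $c$, budget at most $\tau$ and an $(\omega,\nu)$-stable FFT run. Run the cross adapter on each setting with $\zeta/|\Hyp|$ in place of $\zeta$, and let $\delta_r$ be the resulting bound \eqref{eq:delta}. Define
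\[
\Phi(y)=2c\min\Big\{1,\ \inf_{\kappa>0}\Big(\frac{\omega(y)}\kappa+\sqrt{\nu(\kappa)}\Big)\Big\},\qquad y_0=\delta_r,\qquad y_t=y_{t-1}+n\eta_t\Phi(y_{t-1}).
\]
With probability at least $1-\zeta$, every setting satisfies
\[
\|\What_t-W_t\|\le y_t\quad\text{for all }t\le T,\qquad |\Eval(\What_T)-\Eval(W_T)|\le\omega(y_T).
\]
\end{theorem}

\begin{corollary}[The adapter finds the FFT optimum]\label{cor:transfer}
In the setting of Theorem~\ref{thm:transfer}, let $\hat h\in\Hyp$ minimize the final loss of the adapter. With probability at least $1-\zeta$, the regret of $\hat h$ is at most $2e_r$, where $e_r$ is given by either of the following.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\omega(x)\le Sx$ on $[0,1/S]$ and $\nu(\kappa_0)=0$, for some $S\ge1\ge\kappa_0>0$. Then for all $n$ and $T$ one can take
\[
e_r=S\,e^{2cS\tau/\kappa_0}\,\delta_r=O\big(\sqrt{\log r/r}\big),
\]
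whenever this quantity is at most $1$.
\item Suppose that $T$ is fixed and $\omega(0+)=\nu(0+)=0$. Then one can take a sequence $e_r\to0$ that depends only on $T,c,\tau,\omega,\nu,M,|\Hyp|$ and $\zeta$.
\end{enumerate}
In particular, if the best FFT setting beats the others by more than $2e_r$, then $\hat h$ is that setting.
\end{corollary}

\paragraph{Interpretation of Corollary~\ref{cor:transfer}.} Two points are worth noting.

\emph{No conversion is needed.}
The adapter uses FFT's own hyperparameters, and its whole loss curve converges to that of FFT. The schedule, the momentum coefficients and the weight decay transfer together with the learning rate.

\emph{The condition on Adam's denominator.}
The condition $\nu(\kappa_0)=0$ holds automatically when $\epsilon\ge\kappa_0/n$, which is the scaling of \cite{tp4b}. It also holds for SignSGD on one sample whose forward and backward signals have entries of order one, as in \cite{mua}. Part (b) covers $\epsilon=0$ with minibatches. It asks only that the rescaled gradient entries do not accumulate at zero.

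\medskip
It remains to check (S1) for deep networks. For a tuple $z$ of vectors in $\R^n$, write $|z|=\|z\|_2/\sqrt n$. Consider a network $z^j=F_j(z^{j-1})$, $1\le j\le d$, whose last stage returns the scalar loss of one example. Fix $\Gamma\ge1$, and suppose that each stage has one of three types:
\begin{enumerate}[label=(\roman*)]
\item it multiplies some vectors of the tuple by a trainable matrix and keeps the others;
\item it applies an activation $\phi$ with $|\phi'|,|\phi''|\le\Gamma$ to the coordinates of some vectors and keeps the others;
\item it is a frozen map whose derivative, measured in $|\cdot|$, is bounded by $\Gamma$ and is $\Gamma$-Lipschitz on the unit ball around each input that it receives under FFT.
\end{enumerate}
Type (iii) includes copying, residual additions and frozen matrices of bounded norm. It also includes RMS normalization with a positive regularizer, softmax attention with logits $q^\top k/n$, and cross-entropy with logits $w^\top z/n$ for bounded $|w|$. These last three are built from normalized inner products, scalar multiples and smooth functions of scalars, so their constants do not depend on $n$. The class therefore contains GELU transformers with bounded depth, context length and number of heads.

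For $j<d$, let $b^j$ be $n$ times the gradient of the loss with respect to $z^j$. Let $b^j_{>B}$ keep only the coordinates of $b^j$ that exceed $B$ in absolute value.

\begin{proposition}[Deep networks satisfy (S1)]\label{prop:nets}
Let $\Loss_t$ and $\Eval$ be averages of such losses over examples. Suppose that $\|W_t\|\le\Gamma$ along the FFT run, and that $|z^j|\le\Gamma$ for $j<d$ on all examples used. Suppose that at each step and each stage $j$ of type (ii), the minibatch average of $|b^j_{>B}|$ is at most $\theta(B)$. Then there is $S=S(\Gamma,d)$ such that (S1) holds with
\[
\omega(x)=S\inf_{B\ge1}\big(Bx+\theta(B)\big)\quad\text{for }x\le1/S,
\]
and with $\omega(x)=\infty$ for larger $x$.
\end{proposition}

The pretrained weights need not be random. Bounded backward signals give the linear modulus of Corollary~\ref{cor:transfer}(a), and any tail bound with $\theta(B)\to0$ gives the condition $\omega(0+)=0$ of part (b).

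\subsection{Optimality}

A \emph{one-pass selector} is a randomized algorithm that reads the minibatch losses in order, with unlimited computation. After the last one it retains only a fixed number of bits, together with its random coins. It is then given $\Eval$ and outputs a setting from $\Hyp$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Both statements concern one step of SignSGD on one matrix, with $\lambda=0$.
\begin{enumerate}[label=(\alph*)]
\item Let $n$ be a power of two and $1\le r<n$. There is a gradient such that every $X$ of rank at most $r$ satisfies $\|W^\star+X-W_1\|\ge\tau/\sqrt{2r}$.
\item Let $k$ divide $n$, and let $\Hyp$ consist of the learning rates $\frac1{2n}$ and $\frac1n$. There is a family of tasks whose FFT runs are stable with $\omega(x)=x$ and $\nu(1)=0$, with the following property. A one-pass selector that has regret less than $1/(2\sqrt k)$ with probability at least $2/3$ on each task must retain at least $0.08\lfloor nk/8\rfloor$ bits.
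\end{enumerate}
\end{theorem}

Part (a) shows that \eqref{eq:delta} is sharp up to the factor $\sqrt\Lambda$. Part (b) applies to all one-pass methods, whether or not they use adapters. For $\delta\gtrsim n^{-1/2}$, it shows that regret $\delta$ requires $\Omega(n\delta^{-2})$ bits. On the same tasks, Corollary~\ref{cor:transfer}(a) attains regret $\delta$ with $O(n\delta^{-2}\log(1/\delta))$ stored numbers.

\section{Conclusion and Limitations}

Ordinary LoRA cannot guarantee learning rate transfer to FFT at any rank. An adapter of the same size can, if it is rebuilt from sampled rows and columns of the dense optimizer. For a given pretrained network, the rank of this adapter plays the role that width plays in $\mu$P: the loss curves converge as the rank grows, and their limit is the loss curve of FFT.

The results have limitations. The numerical constant in Theorem~\ref{thm:main} is too large to certify the ranks used in practice, and we report no experiments. The emulation error is linear in the budget, but our bound on the sensitivity of FFT is exponential in it. The upper bounds assume exact arithmetic, and the evaluation losses in Theorem~\ref{thm:lower}(b) are worst-case Lipschitz functions. Global gradient clipping and optimizers that are not entrywise, such as Muon, are not treated. Finally, it remains open which properties of real tasks make ordinary LoRA transfer as well as it does in \cite{mua}.

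\appendix
\section{Theoretical Proofs and Derivations}\label{app}

\paragraph{Purpose and scope.}
We first prove three auxiliary lemmas, and then the results of the main text in order. Apart from textbook inequalities, we use only the following result.

\begin{lemma}[Oliveira {\cite[Lemma 1]{oliveira}}]\label{lem:oliveira}
Let $y_1,\dots,y_k$ be i.i.d.\ random vectors with $\|y_1\|_2^2\le m$ almost surely and $\|\E y_1y_1^\top\|\le1$. For all $x\ge0$,
\[
\Pr\Big(\Big\|\frac1k\sum_iy_iy_i^\top-\E y_1y_1^\top\Big\|\ge x\Big)\le4k^2\exp\Big(-\frac{kx^2}{16m+8mx}\Big).
\]
\end{lemma}

\subsection{Auxiliary Lemmas}

A scalar added to a square matrix stands for that multiple of the identity.

\begin{lemma}[Regularized covariance]\label{lem:cov}
Let $x_1,\dots,x_k$ be i.i.d.\ with $\|x_1\|_2^2\le2$. Put $\Sigma=\E x_1x_1^\top$, $\widehat\Sigma=\frac1k\sum_ix_ix_i^\top$ and $\mu=160\Lambda/k$. With probability at least $1-4k^2e^{-\Lambda}$,
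\[
\tfrac12(\Sigma+\mu)\preceq\widehat\Sigma+\mu\preceq\tfrac32(\Sigma+\mu).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:oliveira} to $y_i=(\Sigma+\mu)^{-1/2}x_i$, with $m=2/\mu$ and $x=\frac12$. The exponent equals $-k\mu/160=-\Lambda$. Outside the exceptional event, $\|(\Sigma+\mu)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\mu)^{-1/2}\|\le\frac12$, which is the claim.
\end{proof}

\begin{lemma}[Accuracy of the cross estimate]\label{lem:cross}
Let $K\in\R^{n\times n}$ be fixed, and draw a cross of size $k$. With probability at least $1-9k^2e^{-\Lambda}$,
\[
\|K-\Khat\|\le39\,n|K|_\infty\sqrt{\Lambda/k}.
\]
\end{lemma}

\begin{proof}
\emph{Clipping.} We first show that, with probability at least $1-e^{-\Lambda}$, at most $n^2\Lambda/k$ entries are clipped. This is trivial if $\Lambda\ge k$. Otherwise, fix a set of $\lceil n^2\Lambda/k\rceil$ entries of largest absolute value. The $k$ sampled positions all miss this set with probability at most $(1-\Lambda/k)^k\le e^{-\Lambda}$. If one of them hits it, fewer than $n^2\Lambda/k$ entries exceed $a$. On this event,
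\begin{equation}\label{eq:clip}
\|K-\bar K\|\le\|K-\bar K\|_F\le n|K|_\infty\sqrt{\Lambda/k}.
\end{equation}
Now condition on the sampled positions, which fixes $a$ and $\bar K$. If $a=0$, then $\bar K=\Khat=0$ and \eqref{eq:clip} suffices. So assume $a>0$, and put
\[
N=\frac{\bar K}{an},\qquad N_J=\frac C{a\sqrt{nk}},\qquad N_I=\frac R{a\sqrt{nk}},\qquad N_{IJ}=\frac U{ak},\qquad \mu=\frac{160\Lambda}k.
\]
Definition~\ref{def:cross} becomes $\Khat/(an)=N_J(N_{IJ}^\top N_{IJ}+\mu)^{-1}N_{IJ}^\top N_I$.

\emph{Columns.} A uniformly chosen column of $\sqrt nN$ has norm at most $1$ and second moment matrix $NN^\top$. The empirical second moment over $J$ is $N_JN_J^\top$. By Lemma~\ref{lem:cov}, outside an event of probability $4k^2e^{-\Lambda}$,
\begin{equation}\label{eq:cols}
(N_JN_J^\top+\mu)^{-1}\preceq2(NN^\top+\mu)^{-1}.
\end{equation}

\emph{Rows.} Condition also on $J$, and let $Y=[\,N\ \ N_J\,]$ and $Y_I=[\,N_I\ \ N_{IJ}\,]$. A uniformly chosen row of $\sqrt nY$ has squared norm at most $2$ and second moment matrix $Y^\top Y$. The empirical second moment over $I$ is $Y_I^\top Y_I$. By Lemma~\ref{lem:cov}, outside a further event of probability $4k^2e^{-\Lambda}$,
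\begin{equation}\label{eq:rows}
\tfrac12(Y^\top Y+\mu)\preceq Y_I^\top Y_I+\mu\preceq\tfrac32(Y^\top Y+\mu).
\end{equation}

\emph{Conclusion.} Assume \eqref{eq:cols} and \eqref{eq:rows}, and let $z\in\R^n$ be any unit vector. For $x\in\R^k$ define
\[
Q(x)=\|Nz-N_Jx\|_2^2+\mu\|x\|_2^2+\mu,\qquad \widehat Q(x)=\|N_Iz-N_{IJ}x\|_2^2+\mu\|x\|_2^2+\mu.
\]
Evaluating \eqref{eq:rows} at the vector $(z,-x)$ gives $\frac12Q\le\widehat Q\le\frac32Q$. The ridge regression formula and \eqref{eq:cols} give
\[
\min Q=\mu+\mu\,z^\top N^\top(N_JN_J^\top+\mu)^{-1}Nz\le\mu+2\mu\,z^\top N^\top(NN^\top+\mu)^{-1}Nz\le3\mu.
\]
The minimizer $\hat x$ of $\widehat Q$ satisfies $N_J\hat x=\Khat z/(an)$. Therefore
\[
\Big\|\frac{(\bar K-\Khat)z}{an}\Big\|_2^2\le Q(\hat x)\le2\min\widehat Q\le3\min Q\le9\mu.
\]
Hence $\|\bar K-\Khat\|\le3an\sqrt\mu\le38\,n|K|_\infty\sqrt{\Lambda/k}$. Adding \eqref{eq:clip} proves the bound. The three failure probabilities sum to at most $9k^2e^{-\Lambda}$.
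\end{proof}

\begin{lemma}[Sensitivity of AdamW]\label{lem:adam}
Let $u_t$ and $u_t'$ be the AdamW directions for gradient sequences $(g_j)$ and $(g_j')$, with $\|g_j-g_j'\|_F\le x$ for all $j\le t$. If the first sequence satisfies (S2) at step $t$, then for every $\kappa>0$,
\[
\|u_t-u_t'\|_F\le2cn\min\big\{1,\ x/\kappa+\sqrt{\nu(\kappa)}\big\}.
\]
\end{lemma}

\begin{proof}
All operations in this proof are entrywise. Let $\Delta=(\sum_jb_{t,j}(g_j-g_j')^2)^{1/2}$. Since $\sum_jb_{t,j}=1$, we have $\|\Delta\|_F\le x$. Cauchy--Schwarz gives $|m_t-m_t'|\le c\Delta$, and the triangle inequality gives $|\sqrt{v_t}-\sqrt{v_t'}|\le\Delta$.

The identity $m_t'=u_t'(\sqrt{v_t'}+\epsilon)$ always holds. So wherever $\sqrt{v_t}+\epsilon>0$,
\[
u_t-u_t'=\frac{(m_t-m_t')+u_t'(\sqrt{v_t'}-\sqrt{v_t})}{\sqrt{v_t}+\epsilon}.
\]
The entries with $\sqrt{v_t}+\epsilon\ge\kappa/n$ thus satisfy $|u_t-u_t'|\le2cn\Delta/\kappa$, and they contribute at most $2cnx/\kappa$ to the Frobenius norm. Every entry satisfies $|u_t-u_t'|\le2c$. Hence the remaining entries contribute at most $2cn\sqrt{\nu(\kappa)}$, and the total is also at most $2cn$.
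\end{proof}

\subsection{Proof of Theorem~\ref{thm:nogo}}

Take $W^\star=0$ and write $n=Tkq$. Split the coordinates into $T$ blocks, and split each block into $k$ groups of size $q$. Let $V_t\in\R^{n\times k}$ have as columns the indicators of the groups in block $t$, scaled to unit norm. For a symmetric orthogonal $k\times k$ matrix $O$, define
\[
\Loss_t(W)=\frac1{2k}\|V_t^\top WV_t-O\|_F^2,\qquad \Eval=\frac1T\sum_t\Loss_t.
\]
This is least squares on $k$ inputs, the columns of $\sqrt nV_t$, with the frozen readout $V_t^\top/\sqrt n$. The two tasks are $O=\mathrm{Id}$ and $O=\mathsf H/\sqrt k$, where $\mathsf H$ is the Sylvester--Hadamard matrix. Whenever $V_t^\top WV_t=0$, the gradient of $\Loss_t$ is $G_t=-V_tOV_t^\top/k$.

\emph{Part (a).} Suppose that $A_0$ is Gaussian and $B_0=0$. We show by induction that, before step $t$, the factor $A$ and the rows of $B$ in blocks $t,\dots,T$ have received only zero gradients. If this holds, those rows are zero, so $V_t^\top B=0$ and the weight gradient at step $t$ is $G_t$. The gradient of $A$ is then $\alpha B^\top G_t=0$. The gradient of $B$ is $\alpha G_tA^\top$, which is supported on the rows of block $t$. This completes the induction.

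It follows that $A_j=\rho_jA_0$ for all $j$, where the deterministic scalar $\rho_j$ comes from weight decay. Put $\Xi_t=A_0V_tO$. The gradient of $B$ at step $t$ equals $-(\alpha\rho_{t-1}/k)V_t\Xi_t^\top$. Hence every $B_j$ is a function of $\Xi=(\Xi_1,\dots,\Xi_T)$, and this function does not depend on $O$. Since $A_0V_t=\Xi_tO$,
\[
\Loss_t(\alpha B_jA_j)=\frac1{2k}\big\|(\alpha\rho_jV_t^\top B_j\Xi_t-\mathrm{Id})\,O\big\|_F^2=\frac1{2k}\big\|\alpha\rho_jV_t^\top B_j\Xi_t-\mathrm{Id}\big\|_F^2
\]
for all $t$ and $j$. The columns of $[V_1O,\dots,V_TO]$ are orthonormal, so $\Xi$ has i.i.d.\ Gaussian entries whose law does not depend on $O$. This proves (a) for Init[A]. Since $\Loss_t(W^\top)=\Loss_t(W)$, transposition gives the claim for Init[B].

\emph{Part (b).} Let $\eta_t=\eta w_t$ for fixed $w_t>0$. The $t$-th diagonal block of $W$ is untouched before step $t$. It receives the gradient $G_t$ at step $t$ and zero gradients afterwards. Its final value is therefore $\eta\vartheta_t\sign(V_tOV_t^\top)$, where
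\[
\vartheta_t=\sum_{j\ge t}w_j\,a_{j,t}/\sqrt{b_{j,t}}>0
\]
does not depend on $O$ or $n$. We have $V_t^\top\sign(V_tOV_t^\top)V_t=q\sign(O)=q\sigma O$, with $\sigma=1$ for the first task and $\sigma=\sqrt k$ for the second. Hence
\[
\Eval(W_T)=\frac1{2T}\sum_t(\eta q\sigma\vartheta_t-1)^2,
\]
which is minimized at $\eta^\star=\sum_t\vartheta_t\big/\big(q\sigma\sum_t\vartheta_t^2\big)$. Since $q=n/(Tk)$, this proves (b).

\emph{Part (c).} The loss is quadratic in $\eta$, so a rate $\eta$ obtains the fraction $2\eta/\eta^\star-(\eta/\eta^\star)^2$ of the optimal decrease. Let $x$ be the ratio $\eta/\eta^\star$ for the first task. The fractions for the two tasks sum to
\[
2(1+\sqrt k)x-(1+k)x^2\le\frac{(1+\sqrt k)^2}{1+k}\le1+\frac2{\sqrt k}.
\]
By (a), the output of the rule has the same law on both tasks, even if it chooses its runs adaptively. Taking expectations proves (c). \qed

\medskip
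The cross adapter does distinguish these tasks. The nonzero rows of $X_{t-1}$ lie in blocks $1,\dots,t-1$, so the adapter receives exactly the gradients $G_t$. Thus $W_t^\sharp=W_t$, and Theorem~\ref{thm:main} compares it directly with FFT.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Independence.} By induction on $t$, the weights $\What_0,\dots,\What_t$ and the gradients $g_1,\dots,g_{t+1}$ are functions of the external randomness and of the crosses of intervals with right endpoint at most $s_t$. Indeed, $\What_t$ is computed from $g_1,\dots,g_t$ and from the crosses of such intervals, and $g_{t+1}$ is computed from $\What_0,\dots,\What_t$ and the external randomness.

Fix a trainable matrix and an interval $P=(s,s']$. Let $t$ be the first step with $s_t\ge s'$. The increment $K_P=D(s')-D(s)$ is a function of $g_1,\dots,g_t$. Since $s_{t-1}<s'$, these gradients do not depend on the cross of $P$. So $K_P$ is independent of that cross.

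\emph{Exactness on the cross.} The optimizer is entrywise, and it runs on the cross of $P$ from the first step of training. The values that it computes there are therefore the entries of the dense directions $u_1,\dots,u_t$. Hence the accumulator of $P$ contains exactly the entries of $K_P$ on the cross.

\emph{Union bound.} Apply Lemma~\ref{lem:cross} conditionally on $K_P$. We have $\sum_\ell2^\ell k_\ell^2\le r^2$, so the total failure probability is at most $9Mr^2e^{-\Lambda}=\zeta$. Outside this event, every interval $P$ of length $2^{-\ell}$, in every matrix, satisfies
\[
\|K_P-\Khat_P\|\le39\,n|K_P|_\infty\sqrt{\Lambda/k_\ell}\le39\,H_\gamma2^{-\gamma\ell}\sqrt{\Lambda/k_\ell}
\]
for both values of $\gamma$.

\emph{Summing over scales.} The increments $K_P$ used in step 4 of Definition~\ref{def:adapter} sum to $D(\bar s_t)$. The remainder satisfies $\|D(s_t)-D(\bar s_t)\|\le H_\gamma2^{-\gamma L}$. Since $p_t\le1$,
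\[
\|\What_t-W_t^\sharp\|\le\|X_t-D(s_t)\|\le H_\gamma\Big(39\sum_{\ell\le L}2^{-\gamma\ell}\sqrt{\Lambda/k_\ell}+2^{-\gamma L}\Big).
\]
Because $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $k_\ell^{-1/2}\le2(\ell+1)2^{\ell/2}/\sqrt r$ for $\ell\le L$. Because $k_{L+1}=0$, we have $r<2^{L+2}(L+2)^2$, and so $2^{-L/2}\le4(L+1)/\sqrt r$. Using $\Lambda\ge1$, we obtain
\[
\|\What_t-W_t^\sharp\|\le82\,H_\gamma\sqrt{\Lambda/r}\,\sum_{\ell\le L}(\ell+1)2^{-(\gamma-1/2)\ell}.
\]
For $\gamma=1$, the sum is at most $(1-2^{-1/2})^{-2}<12$. For $\gamma=\frac12$, it is at most $(L+1)^2\le(\log_2r)^2$, since $k_L\ge1$ implies $2^{L+1}\le r$. This proves the first bound. If the optimizer is $c$-bounded, the entries of the slope of $D$ are at most $c\tau/n$. So $H_1\le c\tau$, which gives \eqref{eq:delta}. \qed

\subsection{Proofs of Theorem~\ref{thm:transfer} and Corollary~\ref{cor:transfer}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
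By Theorem~\ref{thm:main} and a union bound, \eqref{eq:delta} holds for all settings with probability at least $1-\zeta$. Work on this event and fix a setting. We prove by induction that
\[
\|W_t^\sharp-W_t\|\le y_t-\delta_r.
\]
This holds at $t=0$. Suppose it holds before step $t$. Then $\|\What_j-W_j\|\le y_j\le y_{t-1}$ for all $j<t$. By (S1), the gradients of the adapter run and of FFT differ by at most $\omega(y_{t-1})$ in Frobenius norm, at each of the steps $1,\dots,t$. By Lemma~\ref{lem:adam}, their directions at step $t$ differ by at most $n\Phi(y_{t-1})$. Subtracting the two instances of \eqref{eq:opt} gives
\[
\|W_t^\sharp-W_t\|\le(1-\lambda\eta_t)(y_{t-1}-\delta_r)+n\eta_t\Phi(y_{t-1})\le y_t-\delta_r,
\]
which completes the induction. Adding \eqref{eq:delta} gives $\|\What_t-W_t\|\le y_t$. The bound on $\Eval$ then follows from (S1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
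If two functions on $\Hyp$ differ by at most $e_r$ everywhere, a minimizer of one is within $2e_r$ of optimal for the other. So it suffices to show that $\omega(y_T)\le e_r$ for every setting.

For (a), we claim that $\Phi(y)\le2cSy/\kappa_0$ for all $y\ge0$. If $y\le1/S$, take $\kappa=\kappa_0$. If $y>1/S$, use $\Phi\le2c$. Since $n\sum_t\eta_t\le\tau$, the recursion gives $y_T\le\delta_re^{2cS\tau/\kappa_0}=e_r/S\le1/S$. Hence $\omega(y_T)\le e_r$.

For (b), choosing $\kappa$ small and then $y$ small shows that $\Phi(0+)=0$. The map $f(y)=y+\tau\Phi(y)$ is nondecreasing and tends to $0$ as $y\to0$. Since $n\eta_t\le\tau$, we have $y_T\le f^{\circ T}(\delta_r)$, where $f^{\circ T}$ is the $T$-fold iterate. So $e_r=\omega(f^{\circ T}(\delta_r))$ works, and it tends to $0$ as $r\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nets}}

The argument is a stage-by-stage induction, in the spirit of \cite{modular}. Let $W$ be an FFT iterate, let $\|W'-W\|=x$, and fix an example. Primes mark quantities computed at $W'$. Constants in $\lesssim$ depend only on $\Gamma$ and $d$. We take $x$ small enough, in terms of these constants, that $x\le1$ and all the forward differences below are at most $1$.

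\emph{Forward pass.} A stage of type (i) gives $|z'^j-z^j|\le\Gamma x+(\Gamma+1)|z'^{j-1}-z^{j-1}|$. The other stages are $\Gamma$-Lipschitz. By induction, $|z'^j-z^j|\lesssim x$ for all $j$. The case $j=d$ gives the bound on $\Eval$.

\emph{Backward pass.} Let $\mathsf J_j$ and $\mathsf J_j'$ be the derivatives of stage $j$ with respect to its input in the two passes. They have norm at most $\Gamma+1$. Take adjoints with respect to the inner product of $|\cdot|$, and put $b^d=1$. Then $b^{j-1}=\mathsf J_j^*b^j$, so $|b^j|\lesssim1$, and
\[
b'^{j-1}-b^{j-1}=\mathsf J_j'^*(b'^j-b^j)+(\mathsf J_j'-\mathsf J_j)^*b^j.
\]
For types (i) and (iii), the last term has norm $\lesssim x$. For type (ii), it is the coordinatewise product of $\phi'(z'^{j-1})-\phi'(z^{j-1})$ and $b^j$ on the affected vectors. Splitting the coordinates of $b^j$ at the level $B\ge1$ bounds its norm by
\[
\Gamma B\,|z'^{j-1}-z^{j-1}|+2\Gamma\,|b^j_{>B}|.
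\]
By backward induction, $|b'^j-b^j|\lesssim Bx+\sum_i|b^i_{>B}|$ for all $j$, where $i$ runs over the stages of type (ii).

\emph{Weight gradients.} A stage $j$ of type (i) contributes $\frac1n\sum_pb_p^j(z_p^{j-1})^\top$ to the gradient of its matrix, where $p$ runs over the vectors it multiplies. This expression is bilinear in $(b^j,z^{j-1})$, and by Cauchy--Schwarz its Frobenius norm is at most $|b^j|\,|z^{j-1}|$. So it changes by at most
\[
|b'^j-b^j|\,|z'^{j-1}|+|b^j|\,|z'^{j-1}-z^{j-1}|\lesssim Bx+\sum_i|b^i_{>B}|.
\]
Summing over stages and averaging over the minibatch gives $\|\nabla\Loss_t(W')-\nabla\Loss_t(W)\|_F\lesssim Bx+\theta(B)$. Taking the infimum over $B$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).} Let $k$ be the smallest power of two exceeding $r$, so that $k\le\min\{2r,n\}$. Form $K\in\{\pm1\}^{n\times n}$ by replacing each entry of a $k\times k$ Hadamard matrix with a constant block of side $n/k$. Then $K$ has $k$ singular values equal to $n/\sqrt k$. With gradient $-K/n$, we have $W_1-W^\star=\tau K/n$. By the Eckart--Young theorem, this matrix is at distance at least $\tau/\sqrt k\ge\tau/\sqrt{2r}$ from every matrix of rank at most $r$.

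\emph{Part (b).} We reduce from the Index problem \cite{knr}. Let $m=\lfloor nk/8\rfloor$, which we may assume is positive. By Hoeffding's inequality, a Hamming ball of radius $nk/4$ contains at most a fraction $e^{-nk/8}$ of $\{\pm1\}^{n\times k}$. Greedy selection therefore gives $2^m$ sign matrices that differ pairwise in at least $nk/4$ entries. Index them by $x\in\{0,1\}^m$, and repeat each column $n/k$ times to obtain $K_x\in\{\pm1\}^{n\times n}$.

Every linear combination of the $K_x$ has rank at most $k$, so its operator norm is at least its Frobenius norm divided by $\sqrt k$. With $\rho=1/(2\sqrt k)$, this gives
\begin{equation}\label{eq:sep}
\Big\|\frac{K_x}n-\frac{K_y}n\Big\|\ge2\rho\quad(x\ne y),\qquad\Big\|\frac{K_x}{2n}-\frac{K_y}n\Big\|\ge\rho\quad(\text{all }x,y).
\end{equation}
For $x\in\{0,1\}^m$ and $i\le m$, define a task by $W^\star=0$ and
\[
\Loss_1(W)=-\frac1n\operatorname{tr}(K_x^\top W),\qquad \Eval(W)=\sum_y(-1)^{y_i}\big(\rho-\|W-K_y/n\|\big)_+.
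\]
The summands of $\Eval$ are $1$-Lipschitz. By \eqref{eq:sep}, they are nonzero on disjoint open balls, so $\Eval$ is $1$-Lipschitz. The gradient of $\Loss_1$ is constant and has entries $\pm1/n$. The FFT runs are therefore stable with $\omega$ equal to the identity and $\nu(1)=0$.

FFT returns $W_1=\eta K_x$. By \eqref{eq:sep}, its evaluation loss is $0$ for $\eta=\frac1{2n}$ and $(-1)^{x_i}\rho$ for $\eta=\frac1n$. A choice with regret less than $\rho$ therefore reveals $x_i$.

Now let $x$ be uniform, and let $Z$ be the bits that the selector retains. They do not depend on $i$, and $\Eval$ does not depend on $x$. So for each $i$, the bit $x_i$ can be recovered from $Z$ and the coins with probability at least $2/3$. By Fano's inequality, $H(x_i\mid Z,\text{coins})\le0.92$ bits. The number of retained bits is thus at least
\[
I(x;Z\mid\text{coins})\ge m-\sum_iH(x_i\mid Z,\text{coins})\ge0.08\,m.
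\]
This proves (b). \qed

\end{document}
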